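# A Model-Independent Asymptotic FPTAS for Quickest Transshipments with Flow-Dependent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transit time function $\tau_e(x)$ says how long flow needs to cross arc $e$ at a constant rate $x$. The inflow-dependent, load-dependent and kinematic wave models disagree about what happens when the rate varies. We prove that, for one commodity and short arcs, the choice of model hardly matters. Suppose that transit times are positive and at most $h$, that $x\tau_e(x)$ is convex, that flow may be stored at nodes, and that supplies and demands are integers with total supply $B$. We construct a single transshipment that is feasible in *every* model satisfying two simple axioms. Its time horizon is $(1+\varepsilon)T^*+O(\varepsilon^{-2}h\log(B/\varepsilon))$, where $T^*$ is the best horizon in any such model. If $x\tau_e(x)$ is piecewise linear, it can be computed in time polynomial in the input size and $1/\varepsilon$. For the models named above, $\varepsilon^{-2}$ improves to $\varepsilon^{-1}$, and this exponent is optimal. We also show that the dependence on the supplies cannot be dropped entirely, and that the result fails for two commodities.

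**Key Words.** Network flows over time, Flow-dependent transit times, Approximation, Evacuation, Kinematic waves.

## 1. Introduction

The quickest transshipment problem asks how fast given supplies can be moved to given sinks through a network with capacities and transit times. On a road, the transit time grows with the traffic. This dependence is usually specified for a steady flow rate, and a model is needed to extend it to rates that change. Many such models are in use. A solution computed in one of them need not even be feasible in another.

*Results for constant transit times.* The problem with one source and one sink goes back to Ford and Fulkerson [8]. Hoppe and Tardos [10] compute quickest transshipments in polynomial time. With a single sink there is an *earliest arrival* transshipment, which is optimal for all deadlines at once; see Baumann and Skutella [2]. Fleischer and Skutella [7] obtain a fully polynomial time approximation scheme (FPTAS) that also handles costs and several commodities.

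*Models of congestion.* Köhler and Skutella [12] let the speed on an arc depend on its current load. They give a $(2+\varepsilon)$-approximation for quickest $s$–$t$-flows and rule out a polynomial time approximation scheme unless P = NP. Köhler, Langkau and Skutella [11] reach the same ratio when the transit time depends on the inflow rate. For that model, Hall, Langkau and Skutella [9] give an FPTAS, even with costs and several commodities. Their solutions switch rapidly between rates and let fast flow overtake slow flow, so they rely on special features of the model. Baumann and Köhler [1] show that earliest arrival flows need not exist with flow-dependent transit times, and they give constant-factor approximations for one source.

In traffic theory the reference model is the kinematic wave model of Lighthill, Whitham and Richards [13], [15]. Bressan and Han [3] prove that it admits optimal flows on networks. Convex programs are known for exit-flow and cell models [4], [6], [14], and Zheng et al. [16] relate the cell model to earliest arrival flows. Carey and Ge [5] study how a travel time model on a single road approaches the kinematic wave model when the road is subdivided. We know of no published bound that compares the optima of a whole class of models on general networks.

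*Our contribution.* The search for a model that is both realistic and tractable is singled out in [9] as a central difficulty of the area. We show that, for one commodity and short arcs, one can optimize without choosing a model.

Throughout, flow may be stored at nodes, the transit time functions $\tau_e$ are positive, $x\tau_e(x)$ is convex, and supplies and demands are integral. Let $h$ be the largest transit time of a single arc and $B$ the total supply. We call a model *admissible* if an isolated burst of flow is never slower than $\tau_e$ predicts for its peak rate, and if fluctuating rates cannot beat $\tau_e$ on average. Section 2 makes this precise and verifies it for four *standard* models: inflow-dependent with and without overtaking, load-dependent, and kinematic wave. Let $T^*$ be the best time horizon in any admissible model.

Our main result, proved in Sections 3 and 4, is one family of inflow functions that is feasible in all admissible models and has time horizon
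$$(1+\varepsilon)T^*+O\big(\varepsilon^{-2}h\log(B/\varepsilon)\big).$$
For the four standard models, $\varepsilon^{-2}$ can be replaced by $\varepsilon^{-1}$. The additive term does not depend on the size of the network. Thus the errors caused by using the wrong model, which can be of order $h$ on every arc, need not add up along a path. The solution is found in polynomial time if the functions $x\tau_e(x)$ are piecewise linear.

In particular, this is an asymptotic FPTAS for quickest transshipments in the load-dependent model, where an ordinary approximation scheme would imply P = NP. It also follows that the optimum of every admissible model converges to the kinematic wave optimum as arcs are subdivided. In Section 5 we show, for one sink and piecewise linear $x\tau_e(x)$, that a single solution is nearly optimal for all models and all deadlines together.

Section 6 shows that the standard models can differ by $\Omega(\sqrt{hT^*})$, so the exponent in $\varepsilon^{-1}$ is optimal. They can differ by a constant factor, however small $h/T^*$ is, if the supplies are unrestricted or if there are two commodities.

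Like [7] and [9], we average an optimal flow over time. We use an exponential kernel, after which rates and loads change only by a small factor in each time step. Since units of one commodity are interchangeable, all flow entering an arc in one step can then be given the same transit time. The unbounded tails of the kernel are removed by a cut argument.

## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes. The arcs entering and leaving $v$ form the sets $\delta^-(v)$ and $\delta^+(v)$. Arc $e$ has a capacity $u_e>0$, a cost $c_e\ge0$, and a continuous non-decreasing transit time function $\tau_e:[0,u_e]\to(0,\infty)$. Put $h:=\max_e\tau_e(u_e)$.

At the steady rate $x$, the arc holds $g_e(x):=x\tau_e(x)$ units of flow. We assume that $g_e$ is convex, which is the case whenever $\tau_e$ is convex. The conjugate
$$g_e^*(p):=\max_{0\le x\le u_e}x\,(p-\tau_e(x))$$
is convex and non-decreasing, and it vanishes for $p\le\tau_e(0)$. Hence it is superadditive on $[0,\infty)$. We omit the index $e$ when only one arc is involved.

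Node $v$ has an integral supply $b_v^+\ge 0$ and an integral demand $b_v^-\ge 0$, at most one of which is positive. Supplies and demands each sum to $B\ge1$.

### 2.1. Models and Plans

An *inflow function* for arc $e$ is a measurable function $f:\mathbb R\to[0,u_e]$ with bounded support. A *model* assigns to each arc and each inflow function a measurable function $\sigma:\mathbb R\to(0,\infty)$. Flow entering at time $\theta$ reaches the head of the arc at time $\theta+\sigma(\theta)$. Different arcs may follow different rules. The model is *FIFO* if $\theta+\sigma(\theta)$ is always non-decreasing.

A *plan* is a family $(f_e)_{e\in E}$ of inflow functions that vanish before time $0$. Its cost is $\sum_ec_e\int f_e$. Given transit times $\sigma_e$, the *stock* of node $v$ at time $\theta$ is
$$b_v^++\sum_{e\in\delta^-(v)}\int_{\xi+\sigma_e(\xi)\le\theta}f_e(\xi)\,d\xi-\sum_{e\in\delta^+(v)}\int_0^\theta f_e(\xi)\,d\xi .$$
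The plan is *feasible with horizon $T$* if no stock is ever negative, all flow has left the arcs by time $T$, and each node $v$ then has stock $b_v^-$. Earlier arrivals only increase stocks, so we have the following, as in [9].

**OBSERVATION 1.** *A feasible plan stays feasible, with the same horizon, when transit times decrease.*

Fix a budget $C$, possibly infinite. Let $T_M$ be the infimum of the horizons of plans that are feasible in model $M$ and cost at most $C$.

### 2.2. Admissible Models

A model is *admissible* if the following hold for every arc and every inflow function $f$.

**(A1)** If $f$ vanishes on $[a-h,a)$ and on $[a',a'+h)$, and $f\le x\le u$ on $[a,a')$, then $\sigma\le\tau(x)$ on $[a,a')$.

**(A2)** If $0\le f'\le f$, the function $f'$ vanishes outside an interval of length $L$, and $W:=\int f'$, then
$$\int f'\sigma\ \ge\ W\,\tau\Big(\frac W{L+h}\Big)=(L+h)\,g\Big(\frac W{L+h}\Big).$$

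In words, (A2) says that the mean transit time of any part of the flow is at least the steady transit time for its average rate. By convex duality it is equivalent to
$$\int f'\cdot(p-\sigma)\le(L+h)\,g^*(p)\qquad\text{for all }p>0. \tag{1}$$

The axioms require neither FIFO nor any continuous or monotone dependence of $\sigma$ on $f$. They do exclude exit-flow models in which an arc never empties. Spillback between arcs also lies outside our framework.

Let $T^*$ be the infimum of $T_M$ over all admissible models $M$. We assume that it is finite.

By (A1), $\sigma\le h$ everywhere. By (A2), $\sigma\ge\tau(0)>0$ for almost all flow. If flow leaves each node in the order of arrival, a feasible plan therefore splits into infinitesimal *units*, each following a finite walk from a source to a sink.

### 2.3. The Standard Models

The *inflow-dependent* model [9], [11] sets $\sigma(\theta):=\tau(f(\theta))$. Its variant *without overtaking* sets
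$$\theta+\sigma(\theta):=\sup_{\xi\le\theta}\big(\xi+\tau(f(\xi))\big).$$

In the *load-dependent* model [12], the arc has length $1$. When the amount of flow on it, called its load, is $g(x)$, all this flow moves at speed $1/\tau(x)$. The load never exceeds $u\tau(u)=g(u)$. A solution of these dynamics exists by Peano's theorem, applied on successive intervals of length $\tau(0)$. If there are several, any one may be chosen.

In the *kinematic wave* model, let $F(\theta):=\int_{-\infty}^\theta f$. Then $\sigma(\theta)$ is the least $t\ge\tau(0)$ with
$$F(\theta)-F(\xi)\le g^*(\theta+t-\xi)\qquad\text{for all }\xi\le\theta. \tag{2}$$
The total outflow up to time $\theta$ is
$$\min_{\xi\le\theta}\big(F(\xi)+g^*(\theta-\xi)\big). \tag{3}$$
This is the Lax–Hopf solution of the traffic conservation law; see [3]. The last three models are FIFO.

**LEMMA 1.** *The four standard models are admissible.*

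**PROOF.** Both inflow-dependent models satisfy (A1), since flow entering before $a-h$ has left by time $a$. They satisfy (A2) by $f'\sigma\ge g(f')$ and Jensen's inequality.

Consider the load-dependent model. In the situation of (A1), the arc is empty at time $a$. Let $g(x')$ be the supremum of the load on $[a,a'+h)$. Then $\sigma\le\tau(x')$ on $[a,a')$, so the load on $[a,a'+h)$ is at most $x\tau(x')$. Hence $x'\le x$, which gives (A1).

For (A2) we localize the averaging argument of [12]. The flow $f'$ occupies the arc only during an interval $I$ of length $L+h$. Let $\ell'(\theta)$ be its load, let $g(x(\theta))$ be the total load, and put $z:=\ell'/\tau(x)$. Then $z\le x$, so $\ell'\ge g(z)$. Every unit travels distance $1$, so $\int_Iz=W$. Now $\int f'\sigma=\int_I\ell'\ge\int_Ig(z)$, and Jensen's inequality gives (A2).

Finally consider the kinematic wave model. For (A1) we check (2) with $t=\tau(x)$ and $\theta\in[a,a')$. If $\xi\ge a-h$, then $F(\theta)-F(\xi)\le x(\theta-\xi)\le g^*(\theta+t-\xi)$. Otherwise
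$$F(\theta)-F(\xi)\le u(a-h-\xi)+x(\theta-a)\le g^*(a-\xi)+g^*(\theta+t-a),$$
and superadditivity applies.

For (A2), note that (2) implies the following *window bound*: at most $g^*(p)$ units both enter and leave the arc within a given interval of length $p$. With $I$ as above,
$$\int f'\cdot(p-\sigma)^+\le\int g^*\big(|I\cap[s,s+p]|\big)\,ds\le\frac{g^*(p)}p\int|I\cap[s,s+p]|\,ds=|I|\,g^*(p).$$
This proves (1). □

## 3. Timetables

A *timetable* with step length $P\ge h$ consists of a rate $x_e^j>0$ and a time $t_e^j>0$ for each arc $e$ in use and each step $[jP,(j+1)P)$, $0\le j<J$. A plan *keeps* the timetable with horizon $H$ if

- $f_e\le x_e^j$ during step $j$, and there is no other inflow; and
- the plan is feasible with horizon $H$ when flow entering $e$ in step $j$ takes time $t_e^j$.

For $1<\rho\le3/2$, the timetable is *$\rho$-safe* if on each arc in use
$$\rho^2x^j\le u,\qquad \rho\,\tau(\rho^2x^j)\le t^j,\qquad t^i\le\rho\,t^j\ \text{ for }|i-j|=1. \tag{4}$$
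The next lemma lets us pass from a safe timetable to any model.

**LEMMA 2.** *Suppose that a plan keeps a $\rho$-safe timetable with horizon $H$.*

(i) *If the inflow of each step $j$ is postponed by $jh$, the plan is feasible in every admissible model, with horizon $(1+h/P)H$.*

(ii) *The unchanged plan is feasible in the four standard models, with horizon $H$.*

**PROOF.** (i) The steps are now separated by pauses of length $h$. By (A1), flow of step $j$ takes time at most $\tau(x^j)\le t^j$. The map $\theta\mapsto\theta+h\lfloor\theta/P\rfloor$ is increasing and shortens no time difference. So every unit still reaches each node before it is due to leave.

(ii) By Observation 1 it suffices to show that $\sigma(\theta)\le t^j$ for $\theta$ in step $j$. In the two inflow-dependent models, only steps $j-1$ and $j$ affect $\sigma(\theta)$, and (4) gives $\tau(x^{j-1}),\tau(x^j)\le t^j$.

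For the load-dependent model, let $R$ be the supremum of $\sigma(\theta)/t^j$ over all $j$ and all $\theta$ in step $j$. It is finite. Fix $j$, and let $\bar x$ be the largest rate $x^i$ with $|i-j|\le1$. During steps $j$ and $j+1$, all flow on the arc entered in such a step $i$, at most $R\rho t^j$ time units earlier. So the load $g(x')$ is at most $R\rho t^j\bar x$.

If $x'\le\rho^2\bar x$, then $\tau(x')\le t^j$ by (4). Otherwise $\tau(x')=g(x')/x'\le Rt^j/\rho$. Flow of step $j$ leaves by the end of step $j+1$. Therefore $R\le\max\{1,R/\rho\}$, and so $R\le1$.

For the kinematic wave model we check (2) with $t=t^j$. Put $L:=\theta-\xi$, and let $x^i$ be the largest rate among the steps meeting $[\xi,\theta]$. Since $j-i\le L/P+1$, (4) shows that $s:=\tau(\rho^2x^i)\le\rho^{L/P}t^j$. As $s\le P$, we get $t^j\ge s\rho^{-L/P}\ge s-L\ln\rho$. Thus
$$g^*(L+t^j)\ge\rho^2x^i(L+t^j-s)\ge\rho^2(1-\ln\rho)\,x^iL\ge x^iL\ge F(\theta)-F(\xi).$$
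Here we used that $\rho^2(1-\ln\rho)$ increases on $[1,3/2]$. □

## 4. An Asymptotic FPTAS for All Admissible Models

We obtain a timetable from a linear program. A maximum flow computation then yields a plan that keeps it.

### 4.1. The Linear Program

Let $0<\varepsilon\le1/10$ and $P\ge2h$. Define
$$q:=1+\varepsilon,\qquad\eta:=\frac{\varepsilon}{2qB},\qquad N:=\lceil\log_q(1/\eta)\rceil,\qquad\Delta:=\frac P{2n}.$$
Then $q^6\le2$ and $N=O(\varepsilon^{-1}\log(B/\varepsilon))$.

The system $\mathrm{LP}(P,J)$ has non-negative variables $x_e^j$ and $\ell_e^j$ for $0\le j<J$, and $y_v^j$ for $0\le j\le J$. The first two represent the rate and the load of arc $e$ in step $j$. The variable $y_v^j$ represents the flow that is at $v$, or on an arc into $v$, at time $jP$. The constraints are
$$y_v^{j+1}=y_v^j+P\sum_{e\in\delta^-(v)}x_e^j-P\sum_{e\in\delta^+(v)}x_e^j, \tag{5}$$
$$\min\{y_v^j,y_v^{j+1}\}\ge q^3\sum_{e\in\delta^-(v)}(\ell_e^j+\Delta x_e^j), \tag{6}$$
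$$x_e^j\le q^6u_e,\qquad g_e(q^{-6}x_e^j)\le\ell_e^j\le hx_e^j, \tag{7}$$
$$x_e^i\le qx_e^j,\qquad\ell_e^i\le q\ell_e^j\qquad\text{for }|i-j|=1, \tag{8}$$
$$\sum_vy_v^0=B,\qquad y_v^0\ge(1-\eta)b_v^+,\qquad y_v^J\ge(1-\eta)b_v^-, \tag{9}$$
$$P\sum_{e,j}c_ex_e^j\le C. \tag{10}$$
The system is convex, and it is a linear program if the $g_e$ are piecewise linear. Bounding the load from below by a convex function of the rate follows Carey [4].

Constraint (9) allows a small amount of flow to start and end at the wrong nodes. This is needed because, by (8), an arc that is ever used is used in every step.

### 4.2. The Algorithm

Choose $P_0:=h/\varepsilon$ to cover all admissible models, or $P_0:=2h$ to cover the standard models.

**ASYMPTOTIC FPTAS**

1. For $T=h,qh,q^2h,\dots$, put $P:=\max\{P_0,\varepsilon T/N\}$ and $J:=\lceil T/P\rceil+2N+1$. Stop at the first $T$ for which $\mathrm{LP}(P,J)$ has a solution.
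2. Discard the arcs with $x_e^0=0$. Compute a plan $f$ that keeps the timetable with rates $qx_e^j$ and times $t_e^j:=\ell_e^j/x_e^j$.
3. With $\lambda:=q^{11}$, replace $f_e(\theta)$ by $f_e(\theta/\lambda)/\lambda$. If $P_0=h/\varepsilon$, insert the pauses of Lemma 2(i).

Suppose that all data are rational and that the $g_e$ are piecewise linear and given by their breakpoints. Since $T^*$ is finite, there is a static transshipment of cost at most $C$. Sending it along simple paths at total rate $\min_eu_e$ shows that $T^*\le nh+B/\min_eu_e$. By Lemma 3 below, step 1 therefore solves polynomially many linear programs. Each has $J=O(\varepsilon^{-2}\log(B/\varepsilon))$ steps. By Lemma 4, step 2 is a maximum flow computation in a network with $2n(J+1)$ time layers. So the running time is polynomial in the input size and $1/\varepsilon$.

### 4.3. Analysis

We first show that the linear program is a relaxation of every admissible model.

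**LEMMA 3.** *Suppose that some admissible model has a feasible plan with horizon $T$ and cost at most $C$. If $P\ge2h$ and $J\ge T/P+2N+1$, then $\mathrm{LP}(P,J)$ has a solution.*

**PROOF.** Split the plan $f$ into units, and replace each cycle in the walk of a unit by waiting. Let $f'_e\le f_e$ be the remaining inflow functions. We keep the transit times $\sigma_e$ of the original plan, so (A2) applies to every part of $f'_e$.

Postpone the entry of each unit into its $i$th arc by $2(i-1)\Delta$. For a unit using arc $e$, write $\xi$ for its original entry time and $d$ for this delay. Paths have fewer than $n$ arcs, so $d+2\Delta\le P$. Let $\mu_e$ be the volume measure on the units using $e$.

At each time, assign a unit to the head of the last arc it has entered in the postponed schedule. If it has not started, assign it to its source. Let $Y_v(s)$ be the volume assigned to $v$ at time $s$. Then $\sum_vY_v=B$. Moreover, $Y_v(s)=b_v^+$ for $s<0$, and $Y_v(s)=b_v^-$ for $s\ge T+P$.

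We average with the probability density
$$K(s):=\frac{\ln q}{2P}\,q^{-|s|/P}.$$
A shift of its argument by at most $P$ changes its value by a factor of at most $q$. With $\theta_j:=(j-N)P$, define
$$y_v^j:=\int K(\theta_j-s)Y_v(s)\,ds,\qquad x_e^j:=\frac1P\int_{\theta_j}^{\theta_{j+1}}\!\!\int K(\theta-\xi-d)\,d\mu_e\,d\theta,$$
$$\varphi_e^j:=\int K(\theta_j-\xi)f'_e(\xi)\,d\xi,\qquad\psi_e^j:=\int K(\theta_j-\xi)f'_e(\xi)\sigma_e(\xi)\,d\xi,\qquad\ell_e^j:=q^{-5}\psi_e^j.$$

The function $Y_v$ increases when a unit enters an arc into $v$ and decreases when a unit enters an arc out of $v$. This gives (5). The shift property of $K$ gives (8), and also
$$q^{-1}\varphi_e^j\le x_e^j\le q\varphi_e^j. \tag{11}$$
Each tail of $K$ beyond distance $NP$ has mass $q^{-N}/2\le\eta$. Since $\theta_0=-NP$ and $\theta_J\ge T+P+NP$, we obtain (9). Constraint (10) holds because $P\sum_jx_e^j\le\int f'_e$.

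For (6), consider a unit using $e\in\delta^-(v)$. It is assigned to $v$ throughout the interval
$$[\xi+d,\ \xi+d+\sigma_e(\xi)+2\Delta)\subseteq[\xi,\xi+2P].$$
For $s$ in this interval and $\theta\in\{\theta_j,\theta_{j+1}\}$, we have $K(\theta-s)\ge q^{-2}K(\theta_j-\xi)$. Using (11) and $q^6\le2$, we get
$$\min\{y_v^j,y_v^{j+1}\}\ge q^{-2}\sum_{e\in\delta^-(v)}(\psi_e^j+2\Delta\varphi_e^j)\ge q^3\sum_{e\in\delta^-(v)}(\ell_e^j+\Delta x_e^j).$$

It remains to prove (7). The kernel is a mixture of indicator functions of intervals:
$$K(s)=\int_0^\infty\mathbf 1[\,|s|\le r\,]\,d\nu(r),\qquad d\nu:=-K'(r)\,dr.$$
Put $\kappa:=\int(2r+h)\,d\nu=1+hK(0)\le q$. Let $W_r$ be the integral of $f'_e$ over $[\theta_j-r,\theta_j+r]$, so that $\int W_r\,d\nu=\varphi_e^j$. By (A2) and Jensen's inequality,
$$\psi_e^j\ge\int(2r+h)\,g_e\Big(\frac{W_r}{2r+h}\Big)\,d\nu\ge\kappa\,g_e(\varphi_e^j/\kappa)\ge\varphi_e^j\,\tau_e(\varphi_e^j/q).$$
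With (11) this yields $g_e(q^{-6}x_e^j)\le g_e(q^{-5}\varphi_e^j)\le\ell_e^j$. The other two bounds in (7) follow from (11), $\varphi_e^j\le u_e$ and $\psi_e^j\le h\varphi_e^j$. □

Next we remove the misplaced flow allowed by (9). This is where integrality is used.

**LEMMA 4.** *Given a solution of $\mathrm{LP}(P,J)$, one maximum flow computation yields a plan as required in step 2. It has horizon $(J+1)P$ and cost at most $qC$.*

**PROOF.** By (8), the rates of an arc are all zero or all positive. By (7), $0<t_e^j\le h$ on the arcs that are kept. Round $t_e^j$ up to a multiple $\tilde t_e^j$ of $\Delta$. Then $\tilde t_e^j\le h+\Delta\le P$.

Build a time-expanded network with a copy $v(\theta)$ of each node for $\theta=0,\Delta,\dots,(J+1)P-\Delta$. Join each copy to the next by an arc of infinite capacity. For $e=(v,w)$ and each such $\theta$ in a step $j<J$, add an arc from $v(\theta)$ to $w(\theta+\tilde t_e^j)$ with capacity $\Delta x_e^j$.

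We claim that saturating all finite arcs gives a static flow with supplies $y^0$ in the first layer and demands $y^J$ in the last. By (5), it suffices to check that no stock becomes negative. During step $j$, the stock of $v$ is a convex combination of $y_v^j$ and $y_v^{j+1}$, minus the flow in transit on $\delta^-(v)$. The flow in transit on $e$ entered in step $j-1$ or $j$. By (8), its volume is at most
$$qx_e^j\,(q^2t_e^j+\Delta)\le q^3(\ell_e^j+\Delta x_e^j).$$
So the stock is non-negative by (6). After time $JP$, stocks only grow. This proves the claim.

Let $Z$ be any set of node copies. Let $Z_0$ and $Z_1$ be the sets of nodes whose first and last copies, respectively, lie in $Z$. Put $\beta:=b^+(Z_0)-b^-(Z_1)$. By (5) and (9), $\sum_vy_v^J=B$. The claim and (9) show that the capacity leaving $Z$ is at least
$$y^0(Z_0)-y^J(Z_1)\ge\beta-2\eta B=\beta-\varepsilon/q.$$
If $\beta>0$, then $\beta\ge1$, and this bound is at least $\beta/q$.

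Now multiply all capacities by $q$. By the max-flow min-cut theorem, the true supplies $b^+$ can be routed from the first layer to the demands $b^-$ in the last. Spread the flow on each arc copy evenly over its time slot of length $\Delta$. The resulting plan is feasible for the times $\tilde t_e^j$, and hence for the times $t_e^j$. By (10), it costs at most $qC$. □

We can now prove our main result.

**THEOREM 1.** *Under the assumptions of Section 2, for every $0<\varepsilon\le1/10$ there are*

(i) *a plan that is feasible in every admissible model, with horizon $(1+\varepsilon)T^*+O(\varepsilon^{-2}h\log(B/\varepsilon))$; and*

(ii) *a plan that is feasible in all four standard models, with horizon $(1+\varepsilon)T^*+O(\varepsilon^{-1}h\log(B/\varepsilon))$.*

*Both cost at most $(1+\varepsilon)C$, and the hidden constants are absolute. If the data are rational and the $g_e$ are piecewise linear, both can be computed in time polynomial in the input size and $1/\varepsilon$.*

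**PROOF.** By Lemma 3, step 1 stops with $T\le\max\{h,qT^*\}$. By Lemma 4, step 2 produces a plan with horizon
$$(J+1)P\le T+5NP\le(1+5\varepsilon)T+5NP_0.$$
After stretching by $\lambda$, the plan keeps the timetable with step length $\lambda P$, rates $q^{-10}x_e^j$ and times $q^{11}t_e^j$. By (7), $q^{-6}x_e^j\le u_e$ and $\tau_e(q^{-6}x_e^j)\le q^6t_e^j$. By (8), consecutive times differ by a factor of at most $q^2$. So this timetable is $q^2$-safe, and Lemma 2 applies.

Step 3 leaves the cost unchanged and multiplies the horizon by at most $q^{12}$. The final horizon is thus $(1+O(\varepsilon))T^*+O(NP_0)$. Dividing $\varepsilon$ by a suitable constant completes the proof. □

**COROLLARY 1.** *Suppose that there is no budget and that $\gamma:=(h/T^*)\log_2(2+BT^*/h)\le1$. Then $T_M\le(1+O(\gamma^{1/3}))\,T^*$ for every admissible model $M$, and $T_M\le(1+O(\gamma^{1/2}))\,T^*$ for the standard models.*

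**PROOF.** Apply Theorem 1 with $\varepsilon=\gamma^{1/3}/10$ and $\varepsilon=\gamma^{1/2}/10$, respectively. □

For example, fix an instance without budget and cut each arc into $r$ arcs with transit time function $\tau_e/r$. This does not change the kinematic wave optimum. Indeed, (3) is monotone in $F$, and the $r$-fold infimal convolution of $(g/r)^*$ is $g^*$. As $r$ grows, $h$ tends to zero while $T^*$ stays between two positive constants. So the optimal horizon in every admissible model converges to the kinematic wave optimum.

## 5. Earliest Arrival Flows

In this section there is no budget, the $g_e$ are piecewise linear, and there is one sink $z$, which has no outgoing arcs. Let $S$ be the set of sources. Let $A^*(\theta)$ be the supremum of the amount reaching $z$ by time $\theta$, over all admissible models and all plans feasible in them.

We use the usual linearization of convex costs. The network $G'$ replaces $e$ by one parallel arc $a$ for each linear piece of $g_e$. Its capacity $u_a$ is the length of the piece, and its constant transit time $\tau_a$ is the slope. Then $g_e^*(p)=\sum_au_a(p-\tau_a)^+$.

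Two known facts apply to $G'$. For $X\subseteq S$, let $o^\theta(X)$ be the maximum amount that can be sent from $X$ to $z$ by time $\theta$ when supplies are unlimited. By Ford and Fulkerson [8],
$$o^\theta(X)=\min\Big\{\sum_{e=(v,v')\in E}g_e^*(\alpha_{v'}-\alpha_v)\ :\ \alpha\in\mathbb R^V,\ \alpha|_X=0,\ \alpha_z=\theta\Big\}. \tag{12}$$
This function of $\theta$ is convex and vanishes at $0$. Second, $G'$ has an earliest arrival transshipment. For every $\theta\ge0$, the amount it delivers by time $\theta$ is
$$A(\theta)=\min_{X\subseteq S}\big(o^\theta(X)+b^+(S\setminus X)\big); \tag{13}$$
see [2] and [10].

**LEMMA 5.** *For all $\theta\ge0$ and $\varepsilon>0$, we have $A^*(\theta)\le A\big((1+\varepsilon)(\theta+2h/\varepsilon)\big)$.*

**PROOF.** Fix a feasible plan in an admissible model and a set $X\subseteq S$. Let $W$ be the volume of the units that start in $X$ and reach $z$ by time $\theta$. Put $w:=2h/\varepsilon$, and let $\alpha$ attain (12) for the horizon $\theta+w$.

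Let $s\in[-w,0]$. Each of these units has an arc $(v,v')$ that it traverses within $[\alpha_v+s,\alpha_{v'}+s]$, namely the first arc $(v,v')$ that it leaves by time $\alpha_{v'}+s$.

Fix an arc $(v,v')$ with $p:=\alpha_{v'}-\alpha_v>0$. A traversal with entry time $\xi$ and transit time $\sigma$ lies in the above interval exactly if $r:=\xi-\alpha_v-s\in[0,p-\sigma]$. For $\sigma<p$, substitute $r=r'(p-\sigma)/p$ with $r'\in[0,p]$. Then $r'-h\le r\le r'$. So $s\in[-w,0]$ forces
$$\xi\in I_{r'}:=[\alpha_v+r'-w-h,\ \alpha_v+r'].$$
Hence the shifts for which this traversal counts have measure at most
$$\frac{(p-\sigma)^+}{p}\int_0^p\mathbf 1[\xi\in I_{r'}]\,dr'.$$
By (1), applied to the flow with $\sigma<p$, we have $\int_{I_{r'}}f\cdot(p-\sigma)^+\le(w+2h)g^*(p)$. Summing over all traversals and arcs gives $wW\le(w+2h)\,o^{\theta+w}(X)$. Therefore
$$W\le(1+\varepsilon)\,o^{\theta+w}(X)\le o^{(1+\varepsilon)(\theta+w)}(X).$$
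The other sources contribute at most $b^+(S\setminus X)$, and (13) completes the proof. □

**THEOREM 2.** *Under the assumptions of this section, for every $0<\varepsilon\le1/10$ there is a plan that is feasible in every admissible model and has the following property in each of them. For all $\theta\ge0$, it delivers at least $A^*(\theta)-\varepsilon$ units by time*
$$(1+\varepsilon)\theta+O\big(\varepsilon^{-2}h\log(B/\varepsilon)\big).$$
*If the plan is required to work only in the standard models, $\varepsilon^{-2}$ can be replaced by $\varepsilon^{-1}$.*

**PROOF.** Take an earliest arrival transshipment in $G'$, and add up the inflows of parallel arcs. For every $\xi\le\theta$, the arcs replacing $e$ release at most $F_e(\xi)+g_e^*(\theta-\xi)$ units by time $\theta$. By (3), the combined plan is feasible in the kinematic wave model and delivers at least $A(\theta)$ by time $\theta$.

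Apply the construction of Lemma 3 to this plan, with $P=P_0$ and $J$ large enough. Set $A:=0$ for negative arguments. Then $Y_z(s)\ge A(s-P)$, and hence
$$y_z^j\ge(1-\eta)\,A\big((j-2N-1)P\big).$$
In the saturating flow of Lemma 4, at least $y_z^j$ units are at $z$ by time $(j+1)P$. By (9), $\sum_v(y_v^0-b_v^+)^+\le\eta B$. So we can delete paths of total value at most $\eta B$ to obtain a flow that respects the supplies $b^+$.

Multiply the capacities by $q$. Augment the flow along paths that stop at the first copy of $z$ they meet. This decreases no arrival at $z$. By Lemma 4, the final flow routes all supplies. It delivers at least $A((j-2N-1)P)-\varepsilon$ by time $(j+1)P$, for every $j\ge0$.

Now apply step 3 of the algorithm, which multiplies scheduled arrival times by at most $q^{12}$. Lemmas 2 and 5 give the theorem, after $\varepsilon$ is divided by a constant. □

Theorem 2 is an existence statement. We do not claim a polynomial running time for it.

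## 6. Lower Bounds

The following theorem marks the limits of Theorem 1. All its instances have $h=2$ and no budget. We write $T_{\rm in}$, $T_{\rm load}$ and $T_{\rm kw}$ for the optimal horizons in the inflow-dependent, load-dependent and kinematic wave models. With several commodities, transit times are determined by the total inflow, and stocks are kept separately for each commodity.

**THEOREM 3.**

(i) *For infinitely many $m$, there is an instance with one source, one sink and $B\le3m$ in which $T_{\rm in}\le3m$ and $T_{\rm kw}\ge3m+\sqrt m/4$.*

(ii) *For every $r\ge1$, there is an instance with one source and $2^r$ sinks in which $T_{\rm in}\le3r+1$ and $T_{\rm load}\ge13r/4$.*

(iii) *For every even $m$, there is an instance with two commodities and total supply $O(m)$ in which $T_{\rm in}\le35m+2$, while every admissible FIFO model needs time at least $35m+2+(m-1)/13$.*

Parts (i) and (iii) use a *road* $v_0,\dots,v_m$. Its arcs have capacity $2$ and $g(x)=\max\{x,3x-2\}$. Thus $\tau(1)=1$, $\tau(2)=2$, and $g^*(p)=\max\{0,p-1,2p-4\}$.

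Suppose that a road arc receives *fast* flow, with transit time $1$, at rate at most $1-\lambda(\theta)$. Suppose that it simultaneously receives *slow* flow, with transit time $2$, at rate at most $2\lambda(\theta)$, where $\lambda(\theta)\in[0,1]$. By [9, Lemma 1], such a mixture can be realized in the inflow-dependent model with an arbitrarily small extra delay for each unit. We may therefore use mixtures to bound the infimum $T_{\rm in}$.

**PROOF OF (i).** Let $m=4k^2$, and send $B=2m+k$ units from $v_0$ to $v_m$.

In a plan with horizon $T$, each unit traverses some arc $(v_i,v_{i+1})$ within $[iT/m,(i+1)T/m]$. In the kinematic wave model, the window bound gives
$$B\le m\,g^*(T/m)=\max\{0,\ T-m,\ 2T-4m\}.$$
Hence $T_{\rm kw}\ge3m+k/2$.

For the upper bound, let $S_l$ be the number of heads in $l$ tosses of a fair coin. For $0\le i\le m$ and $-1\le j<2m$, put
$$\lambda_i(j):=\Pr[S_{2m-1-j}\ge m-i].$$
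Call $[i+j,i+j+1)$ *slot $j$* of node $v_i$. In each slot $j=0,\dots,2m-1$, node $v_i$ with $i<m$ sends fast flow at rate $1-\lambda_i(j)$ and slow flow at rate $2\lambda_i(j)$. These reach $v_{i+1}$ in its slots $j$ and $j+1$, respectively. In addition, inject $2\lambda_i(-1)$ auxiliary units evenly during slot $0$ of $v_{i+1}$.

Conditioning on one toss gives $2\lambda_i(j-1)=\lambda_i(j)+\lambda_{i+1}(j)$. So in slot $j$, node $v_{i+1}$ receives flow at rate
$$1-\lambda_i(j)+2\lambda_i(j-1)=1+\lambda_{i+1}(j),$$
and flow is conserved. No flow is left over, since $\lambda_i(2m-1)=0$ for $i<m$. As $\lambda_m\equiv1$, the sink receives $4m$ units by time $3m$.

The auxiliary units have total volume $2\,\mathbb E\min\{S_{2m},m\}=2m-\mathbb E|S_{2m}-m|$. After deleting them, we are left with
$$2m+\mathbb E|S_{2m}-m|=2m+m\binom{2m}m4^{-m}\ge2m+\frac{\sqrt m}2=B$$
units. □

**PROOF OF (ii).** Take a complete binary tree with $k=2^r$ leaves, numbered $0,\dots,k-1$ from left to right. The root is the source, and leaf $i$ has demand $d_i:=(21k)^i$. All capacities are $kd_{k-1}$.

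Each inner node $v$ has one outgoing arc $e_v$, which leads to an auxiliary node. From there, arcs with constant transit times $2$ and $1$ lead to the left child $v_L$ and the right child $v_R$, respectively. Let $x_v$ be $k$ times the largest demand below $v_L$. Arc $e_v$ has $g(x)=\max\{x,2x-x_v\}$. Its transit time is $1$ up to rate $x_v$, and $2-x_v/x$ beyond.

In the inflow-dependent model, send the flow for leaf $i$ at rate $kd_i$, and let it leave depth $l$ during $[3l+i/k,\,3l+(i+1)/k)$. Flow going left crosses $e_v$ in time $1$. Flow going right crosses it in time less than $2$. So every level takes at most three time units, and $T_{\rm in}\le3r+1$.

Now consider a feasible plan in the load-dependent model. Let $\mu_v$ be the smallest demand in the subtree of $v$. Let $a_v$ be the first time by which $\mu_v$ units have reached $v$, with $a_v=0$ at the root. We show that one child of each inner node $v$ has a value of at least $a_v+13/4$. Following such children down to a leaf proves the bound.

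Note that $\mu_{v_L}=\mu_v\le x_v$ and $\mu_{v_R}=21x_v$. Number the units entering $e_v$ by cumulative volume. They leave in the same order.

Suppose that $a_{v_R}<a_v+13/4$. Then the units numbered from $4x_v$ to $21x_v$ enter and leave $e_v$ within $[a_v,a_v+9/4]$. By (A2), their mean transit time is at least $\tau(4x_v)=7/4$. So unit $4x_v$ has entered by time $a_v+1/2$.

From that time until unit $\mu_v$ leaves, the load is at least $3x_v=g(2x_v)$, and the speed is at most $2/3$. Unit $\mu_v$ entered no earlier than $a_v$, so it has covered at most half of the arc by time $a_v+1/2$. It therefore leaves no earlier than $a_v+5/4$. Hence $a_{v_L}\ge a_v+13/4$. □

**PROOF OF (iii).** Put $L:=33m$. We add arcs of constant transit time $1$ to the road.

- Commodity 1 has supply $L/2$. It reaches $v_0$ through one arc and continues from $v_m$ along $m+1$ arcs. All these arcs have capacity $1/2$.
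- Commodity 2 has supply $L$. It uses one arc before the road and one after it, both of capacity $1$.

Send commodity 1 as fast flow at rate $1/2$ and commodity 2 as slow flow at rate $1$. This shows that $T_{\rm in}\le L+2m+2$.

Consider a feasible plan with horizon $L+2m+2+\gamma$, $\gamma\ge0$, in an admissible FIFO model. We may assume that the units of each commodity keep their order. Label them by $a\in[0,L]$, so that unit $a$ is preceded by volume $a/2$ in commodity 1 and by volume $a$ in commodity 2. The added arcs force unit $a$ to cross the road within the window $[a+1,\,a+1+m+\gamma]$ for commodity 1, and within $[a+1,\,a+1+2m+\gamma]$ for commodity 2.

Call a unit *idle* during the part of its window that it does not spend on road arcs. The window lengths, integrated over all units, sum to $5mL/2+3\gamma L/2$. By (A2) and $g(x)\ge3x-2$, the total time spent on each road arc is at least $9L/2-2(L+2m+\gamma+2)$. So the total idle time is at most
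$$3\gamma L/2+m(4m+2\gamma+4). \tag{14}$$

Take a unit $a\le L-m$ of commodity 2. Let $i_1$, $i_2$ and $i_3$ be its idle times before the road, at inner nodes of the road, and after the road. The units of commodity 1 with labels in $(a+i_1,\,a+m-i_3)$ enter the road after it and leave the road before it. By FIFO, each of them enters some road arc while unit $a$ is waiting at its tail, an inner node. Their volume is therefore at most $2i_2$. This gives $(m-i_1-i_3)/2\le2i_2$, so unit $a$ is idle for at least $m/4$.

The total idle time is thus at least $(L-m)m/4=8m^2$. Comparing with (14) gives $51.5\,\gamma\ge4m-4$, and hence $\gamma\ge(m-1)/13$. □

Part (i) shows that the exponent $1/2$ in Corollary 1 is optimal, and with it the exponent of $\varepsilon$ in Theorem 1(ii). We do not know whether the exponent $1/3$ is optimal for general admissible models. In part (ii), $r=\Theta(\log\log B)$, so the true dependence on the supplies lies between $\log\log B$ and $\log B$. Part (iii) shows that, with several commodities, the solutions of [9] can gain a constant factor from overtaking, however short the arcs are.
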